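# The sample complexity of approaching the solution set of a monotone stochastic variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to come within distance $\epsilon$ of the solution set of a monotone stochastic variational inequality. The operator need not be continuous. We assume unbiased samples with second moment at most $B^2$ on a suitable ball, a known bound $R$ on the initial distance to the solution set, and a linearly regular family of constraints, one of which is sampled at each iteration. Let $\rho(r)$ be the smallest residual of a point of the ball at distance at least $r$ from the solution set. Fix the regularity constant and any nondecreasing lower bound $\varrho\le B/2$ on $\rho$. We prove that the worst-case number of samples needed for success with probability $3/4$ is of order $B^2\int_\epsilon^R \frac{dr}{r\varrho(r)^2}$, up to a constant rescaling of $\epsilon$. We then give a method which knows nothing about $\rho$. Given upper bounds on $B$ and on the regularity constant, it attains this integral, with $\rho$ in place of $\varrho$, up to an additive term of order $B^2/\rho(\epsilon)^2$ times iterated logarithms. On weakly sharp problems its distance to the solution set converges to zero *linearly*, almost surely, whereas the known rate for incremental projection methods is about $k^{-1/2}$. Linear convergence persists when $R$ is the only known constant. When the constants, including the sharpness modulus, are known, the mean distance also decays exponentially. No exogenous stepsize sequence achieves this for the projection method.

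Key words: Stochastic variational inequalities, approximate projections, error bounds, weak sharpness, sample complexity

Mathematics Subject Classification: 90C15, 90C33, 62L20.

## 1 Introduction

Given a closed convex set $X\subset\mathbb{R}^n$ and an operator $T:\mathbb{R}^n\to\mathbb{R}^n$, the problem $\mathrm{VI}(T,X)$ asks for $x^*\in X$ such that

$$\langle T(x^*),x-x^*\rangle\ge 0\quad\text{for all }x\in X. \tag{1}$$

We write $X^*$ for its solution set. In the *stochastic variational inequality* (SVI) we have $T(x)=\mathbb{E}[F(v,x)]$, and only samples $F(v,x)$ can be observed. Often $X$ is also hard to access. It is then described by a large family of simpler sets $X_\omega\supset X$, and a method may project onto one randomly chosen member per iteration.

Iusem, Jofré and Thompson [11, 12] analyzed two methods of this kind. For the first they estimated the distance to $X^*$ under a weak sharpness hypothesis. For the second, a Tikhonov scheme, they proved convergence under plain monotonicity, with no rate for this distance. This leaves two basic questions. How fast can the distance to $X^*$ be reduced on a given monotone problem? Can this speed be reached without knowing which error bound the problem satisfies? We answer both, within the limits stated in Subsection 1.3.

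### 1.1 Deterministic methods and error bounds

Rates for the distance to $X^*$ come from error bounds. One of the strongest is *weak sharpness* [3, 17], used in [11, 26] in the following form: for some $\rho_0>0$,

$$\langle T(x^*),x-x^*\rangle\ge\rho_0\,\mathrm{d}(x,X^*)\quad\text{for all }x\in X,\ x^*\in X^*. \tag{2}$$

For sharp convex minimization, Goffin [10] obtained linear convergence of the subgradient method with geometrically decreasing stepsizes. Rockafellar [22] and Luque [16] related the speed of the proximal point method to the growth of the residual away from the solution set. We describe a problem by this growth function, without prescribing its form.

### 1.2 Stochastic approximation methods

The incremental projection method is

$$x^{k+1}=\Pi_{\omega_k}[x^k-\alpha_kF(v^k,x^k)], \tag{3}$$

where $\Pi_\omega$ is the projection onto $X_\omega$ and $\{\alpha_k\}$ is exogenous. Methods of this type were studied by Nedić [18] for convex minimization and by Wang and Bertsekas [24] for strongly monotone operators. Under (2), the mean distance to $X^*$ is $O(k^{-1/2})$ up to logarithmic factors [12]. A rate of the same order holds for an extragradient method with exact projections [26].

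More is known for convex minimization with exact projections. Restarted methods reach accuracy $\epsilon$ on sharp functions, with probability $1-\delta$, in a number of steps polylogarithmic in $1/\epsilon$ [7, 25]. These bounds are products of a factor in $\epsilon$ and a factor in $\delta$, so they do not give a linear rate almost surely or in mean. In dimension one, noisy bisection does give such a rate [4].

For polynomial growth, lower bounds appear in [20], and the methods of [1, 14] adapt to the unknown growth at the price of logarithmic factors. Zhu, Chatterjee, Duchi and Lafferty [27] introduced a local lower bound for each convex function, and attained it up to logarithmic factors in dimension one.

Finally, for Lipschitz operators and exact projections, nearly optimal bounds on the residual are available [6, 13]. Combined with an error bound they give distance estimates, again with logarithmic factors.

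### 1.3 Our methods

Let $\rho(r)$ be the smallest residual at distance at least $r$ from $X^*$, as defined in (6). Let $B^2$ bound the second moment of the samples, let $\eta$ be the linear regularity constant, and let $R\ge \mathrm{d}(x^0,X^*)$ be known. Under Assumptions 1–4 below we prove the following.

1) *The complexity for every error bound.* If $B$, $\eta$ and a nondecreasing lower bound $\varrho\le B/2$ on $\rho$ are known, then

$$O\Big(\eta B^2\int_\epsilon^R\frac{dr}{r\varrho(r)^2}\Big) \tag{4}$$

iterations give distance $O(\epsilon)$ with probability $3/4$ (Theorem 1). For every such $\varrho$ this is optimal apart from the factor $\eta$, already in dimension one (Theorem 3).

2) *Adaptation.* Suppose that we know some $M\ge\sqrt\eta B$ and nothing about $\rho$. Put $\mathcal N(r)=\eta+M^2/\rho(r)^2$ and $\ell=\ln\ln(R/\epsilon)$. Then

$$O\Big(\int_\epsilon^R\mathcal N(r)\frac{dr}{r}+\mathcal N(\epsilon)\,\ell\ln\frac{\ell}{\delta}\Big) \tag{5}$$

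iterations give distance $O(\epsilon)$ with probability $1-\delta$ (Theorem 2). For polynomial growth, the logarithmic price of adaptation is thus replaced by iterated logarithms. Theorem 4 gives a local lower bound for each individual problem with bounded feasible set.

3) *Weak sharpness.* Under (2), the adaptive method converges linearly almost surely, even if $R$ is the only known constant (Corollary 1). If $B,\eta,\rho_0$ are known, the mean distance decays exponentially (Theorem 1). In contrast, for (3) with exogenous stepsizes it can be as large as $e^{-O(\sqrt k)}$, however these are chosen (Proposition 1).

Each iteration is a Tikhonov step as in [11, 15], with one operator sample, one sampled constraint and one projection onto a ball. The center and the weight of the regularization are chosen by feedback.

We use three known devices. The first is the robust selection rule of Nemirovski and Yudin [19], combined with proximal steps in [8]. The second is backtracking as in noisy search [9]. The third is a doubly exponential search for an unknown scale, as in [5]. The main new idea is to descend through many scales with a cheap procedure which may fail, and to check the whole descent with a single accurate proximal step. A failed check reveals enough about $\rho$ to charge the later work to the integral in (5).

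The results have limits. We do not know whether the factor $\ell$ in (5) is necessary, and we do not claim that the dependence on $\eta$ is optimal. The lower bound matching (4) uses discontinuous operators. We estimate the distance to $X^*$, and do not assert convergence to a particular solution. The absolute constants are large and have not been optimized.

Section 2 treats a known error bound, Section 3 the adaptive method, and Section 4 the lower bounds.

### 1.4 Some preliminaries and notation

We write $\Pi_Y$ for the projection onto a closed convex set $Y$, $\mathrm{d}(\cdot,Y)$ for the distance to it, and $\mathbb{N}_X$ for the normal cone of $X$. The letter $C$ denotes absolute constants, which may change from line to line.

**Assumption 1.** *The operator $T:\mathbb{R}^n\to\mathbb{R}^n$ is monotone.*

Fix a maximal monotone extension $\mathcal T$ of $T$, and put

$$A=\mathcal T+\mathbb{N}_X,\qquad X^*=A^{-1}(0),\qquad D(x)=\mathrm{d}(x,X^*).$$

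If $T$ is continuous, then $\mathcal T=T$ and $X^*$ is the solution set of (1). If $T$ is a subgradient selection of a convex function $f$, then $X^*=\operatorname{argmin}_Xf$. Since $\mathcal T$ has full domain, $A$ is maximal monotone. Hence its graph is closed, $X^*$ is closed and convex, and $(I+\lambda A)^{-1}$ is single-valued and everywhere defined for $\lambda>0$ (see [2]).

**Assumption 2.** *The set $X^*$ is nonempty, and we know $x^0\in\mathbb{R}^n$ and $R>0$ with $D(x^0)\le R$.*

Let $\mathbb{B}$ be the closed ball with center $x^0$ and radius $13R$. The set $X$ may be unbounded.

The *median* of $z^1,\dots,z^b$ is the point $z^l$ for which the smallest closed ball centered at $z^l$ and containing more than $b/2$ of the points has least radius. Ties are broken by index.

**Lemma 1.**

*i) If more than $b/2$ of the points lie within distance $e$ of a point $J$, then their median lies within distance $3e$ of $J$.*

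*ii) Suppose that each of at most $m$ successive trials fails with conditional probability at most $p$, given the past. Then at least $l$ of them fail with probability at most $2^mp^l$.*

*Proof.* In (i), the least radius is at most $2e$. The ball of radius $2e$ around the median contains more than half of the points, so it contains one within distance $e$ of $J$. Item (ii) is a union bound over subsets of trials. □

#### 1.4.1 The sharpness profile

For $r>0$ define

$$\rho(r)=\inf\{\|u\|:\ x\in\mathbb{B},\ u\in A(x),\ D(x)\ge r\}, \tag{6}$$

with $\inf\emptyset=\infty$. We call $\rho$ the *sharpness profile*. It is nondecreasing. It is positive because $\mathbb{B}$ is compact and the graph of $A$ is closed. Thus every monotone problem has a profile, and using it adds no hypothesis.

We call the problem *sharp with modulus* $\rho_0>0$ if $\rho(r)\ge\rho_0$ for all $r>0$. If $T$ is continuous, (2) implies this property. Indeed, for $u\in A(x)$ and $x^*=\Pi_{X^*}(x)$,

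$$\|u\|D(x)\ge\langle T(x),x-x^*\rangle\ge\langle T(x^*),x-x^*\rangle\ge\rho_0D(x).$$

Convex programs with weak sharp minima, smooth or not, are also sharp, because $\|u\|D(x)\ge f(x)-f(x^*)$. If $T$ is strongly monotone, or if $T$ is affine and $X$ is polyhedral [21], then $\rho(r)\ge\mu r$ for some $\mu>0$.

## 2 A backtracking regularization method with approximate projections

### 2.1 Statement of the algorithm

To each *level* $i=0,1,\dots$ we attach the radius $r_i=2^{-i}R$. The method uses a positive sequence $\{\beta_N\}$, specified in Subsection 2.2. Its basic operation approximates a resolvent of $A$ at a center $a$. The number $N$ of inner iterations is called the *window*.

**Algorithm 1** ($\mathrm{Step}(a,i,N,b)$).

1) **Initialization:** Put $\lambda=\beta_Nr_i$ and $y^0=a$.

2) **Iterative step:** For $t=0,\dots,N-1$, draw the next sample $(v,\omega)$ and define

$$y^{t+1}=\Pi_{\mathbb{B}}\Pi_\omega\Big[y^t-\frac{1}{t+8}\big(\lambda F(v,y^t)+y^t-a\big)\Big]. \tag{7}$$

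3) **Output:** Perform 1)–2) $b$ times, and let $z$ be the median of the $b$ points $y^N$. The step is *accepted* if $\|z-a\|\le2r_i$, and *rejected* otherwise.

A rejection suggests that $a$ is farther than $r_i$ from $X^*$. The next procedure reacts by discarding $a$.

**Algorithm 2** ($\mathrm{Walk}(a,j,\Delta,N,b)$, with $\Delta$ a positive integer).

1) **Initialization:** Create a list with the single entry $a_j=a$.

2) **Iterative step:** If the list is $(a_j,\dots,a_i)$, perform $\mathrm{Step}(a_i,i,N,b)$. If it is accepted, append its output as $a_{i+1}$. If it is rejected and $i>j$, delete $a_i$.

3) **Output:** Stop when the list reaches level $j+3\Delta$, or after $5\Delta$ steps. Return the last entry.

An *iteration* always means one application of (7). A walk uses at most $5\Delta bN$ iterations. All its entries lie within distance $\sum_{i\ge j}2r_i=4r_j$ of $a$.

### 2.2 Discussion of the assumptions

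Let $(v^k,\omega_k)$ be the samples in the order in which they are drawn, and let $\mathcal F_k$ be generated by those with index less than $k$. The following conditions must hold almost surely, for all $k$ and all $\mathcal F_k$-measurable $x$ with values in $\mathbb{B}$.

**Assumption 3.** $\mathbb{E}[F(v^k,x)|\mathcal F_k]=T(x)$ *and* $\mathbb{E}[\|F(v^k,x)\|^2|\mathcal F_k]\le B^2$.

**Assumption 4.** *The sets $X_\omega$ are closed and convex and contain $X$, and for some $\eta\ge1$,*

$$\mathrm{d}^2(x,X)\le\eta\,\mathbb{E}[\mathrm{d}^2(x,X_{\omega_k})|\mathcal F_k].$$

Both follow from the hypotheses of [11, Section 2]; see Lemmas 2 and 3 there. We need neither Lipschitz continuity nor light tails, and the family of constraints may be infinite. Exact projections correspond to $\eta=1$.

We always use one of the following two sequences:

$$\beta_N=2^{-15}\sqrt N/M,\quad\text{where } M\ge\sqrt\eta B\text{ is known}, \tag{8}$$

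$$\beta_N=\sqrt N/\ln(N+1). \tag{9}$$

We say that the window $N$ *resolves level* $i$ if

$$N\ge2^{30}\eta\max\{1,\beta_N^2B^2\}\qquad\text{and}\qquad\beta_N\,\rho(r_i/4)>3. \tag{10}$$

Let $N_i$ be the least positive integer such that every $N\ge N_i$ resolves level $i$. Under either choice, the $N_i$ are finite and nondecreasing, and they are bounded if the problem is sharp. Under (8),

$$N_i\le C\mathcal N(r_i/4),\qquad\text{where }\ \mathcal N(r)=\eta+M^2/\rho(r)^2. \tag{11}$$

### 2.3 Preliminary results

In this subsection Assumptions 1–4 are in force. Probabilities and expectations are conditional on the history at the start of the procedure considered. We suppose that every center lies within distance $10R$ of $x^0$; this will be checked for each method.

**Lemma 2.** *Let $J=(I+\lambda A)^{-1}(a)$. Then $J\in\operatorname{int}\mathbb{B}$, $\|a-J\|\le D(a)$, and the iterates (7) satisfy*

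$$\mathbb{E}\|y^N-J\|^2\le12\eta\,(\lambda B+\|a-J\|)^2/N.$$

*Proof.* For $x^*\in X^*$, monotonicity gives $\langle a-J,J-x^*\rangle\ge0$, so that

$$\|a-J\|^2+\|J-x^*\|^2\le\|a-x^*\|^2.$$

Taking $x^*=\Pi_{X^*}(a)$ gives $\|a-J\|\le D(a)$. Taking $x^*=\Pi_{X^*}(x^0)$ gives $\|J-x^0\|\le12R$.

There is $u\in\mathcal T(J)$ such that $g:=\lambda u+J-a$ satisfies $-g\in\mathbb{N}_X(J)$. For small $s>0$ we have $J+su\in\mathbb{B}$ and $\langle T(J+su)-u,u\rangle\ge0$, whence $\|u\|\le B$. Therefore $\|g\|\le H:=\lambda B+\|a-J\|$.

Write $y=y^t$, $\alpha=1/(t+8)$, $G=\lambda F(v,y)+y-a$ and $w=y-\alpha G$. We have $J\in\mathbb{B}\cap X_\omega$ and $\mathrm{d}^2(y,X_\omega)\le2\mathrm{d}^2(w,X_\omega)+2\alpha^2\|G\|^2$. Hence

$$\begin{aligned}\|y^{t+1}-J\|^2&\le\|w-J\|^2-\mathrm{d}^2(w,X_\omega)\\&\le\|y-J\|^2-2\alpha\langle G,y-J\rangle+2\alpha^2\|G\|^2-\tfrac12\mathrm{d}^2(y,X_\omega).\end{aligned} \tag{12}$$

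Let $\mathbb{E}_t$ denote expectation given the past of this iteration. Monotonicity and $\langle g,\Pi_X(y)-J\rangle\ge0$ yield

$$\mathbb{E}_t\langle G,y-J\rangle=\lambda\langle T(y)-u,y-J\rangle+\|y-J\|^2+\langle g,y-J\rangle\ge\|y-J\|^2-H\mathrm{d}(y,X).$$

Also $\mathbb{E}_t\|G\|^2\le(H+\|y-J\|)^2\le2H^2+2\|y-J\|^2$. We insert these bounds and Assumption 4 in (12), and use $2\alpha Hd-d^2/(2\eta)\le2\eta\alpha^2H^2$ with $d=\mathrm{d}(y,X)$. Since $\alpha\le1/8$, the numbers $e_t=\mathbb{E}\|y^t-J\|^2$ satisfy

$$e_{t+1}\le(1-2\alpha+4\alpha^2)e_t+(4+2\eta)\alpha^2H^2\le(1-\tfrac32\alpha)e_t+6\eta\alpha^2H^2.$$

We claim that $e_t\le12\eta H^2/(t+8)$. This holds for $t=0$, because $e_0\le H^2$. If it holds for $t$, then $e_{t+1}\le12\eta H^2\alpha(1-\alpha)\le12\eta H^2/(t+9)$. □

We call $\mathrm{Step}(a,i,N,b)$ *accurate* if $\|z-J\|\le(r_i+\|a-J\|)/16$.

**Lemma 3.** *Let $i,h$ be arbitrary levels and let $N\ge N_h$. Then $\mathrm{Step}(a,i,N,b)$ is accurate with probability at least $1-64^{-b}$. If it is accurate, then:*

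*i) if $D(a)\le r_i$, it is accepted;*

*ii) if it is accepted, then $D(z)\le(r_i+r_h)/4$.*

*Proof.* Put $e=(r_i+\|a-J\|)/48$. By Lemma 2, the first inequality in (10) and Markov's inequality, each run ends farther than $e$ from $J$ with conditional probability at most $12\cdot48^2\cdot2^{-30}<2^{-14}$. By Lemma 1, the step is inaccurate with probability at most $2^b(2^{-14})^{b/2}=64^{-b}$.

If $D(a)\le r_i$, then $\|a-J\|\le r_i$ by Lemma 2. An accurate step then has $\|z-a\|\le9r_i/8$, which proves (i).

If an accurate step is accepted, then $\|a-J\|\le2r_i+(r_i+\|a-J\|)/16$. Thus $\|a-J\|\le3r_i$ and $\|z-J\|\le r_i/4$. The vector $(a-J)/\lambda\in A(J)$ has norm at most $3/\beta_N<\rho(r_h/4)$. By (6), $D(J)<r_h/4$, and (ii) follows. □

Note that (ii) also applies when $i>h$. A step taken at a level far too deep for its window still certifies accuracy of order $r_h$. Section 3 depends on this fact.

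**Lemma 4.** *If $D(a)\le r_j$ and $N\ge N_{j+3\Delta}$, then the output $a'$ of $\mathrm{Walk}(a,j,\Delta,N,b)$ satisfies $D(a')\le r_{j+\Delta}$ with probability at least $1-2^{-b\Delta}$.*

*Proof.* By Lemmas 1(ii) and 3, the probability of $\Delta$ or more inaccurate steps is at most $2^{5\Delta}64^{-b\Delta}\le2^{-b\Delta}$. Suppose that there are fewer than $\Delta$.

Call an entry $a_i$ *valid* if $D(a_i)\le r_i$. The first entry is valid. Among the other entries, let $\Phi$ be the number of valid ones minus the number of invalid ones. By Lemma 3 with $h=i$, an accurate step either appends a valid entry or deletes an invalid one, so it increases $\Phi$ by one. An inaccurate step decreases $\Phi$ by at most one. After $5\Delta$ steps we would have $\Phi>3\Delta$, which is impossible. Hence the walk stops at level $j+3\Delta$.

Only inaccurate steps append invalid entries. So one of the last $\Delta$ entries is valid, say $a_i$ with $i\ge j+2\Delta+1$. If $\Delta=1$, this entry is $a'$ itself. If $\Delta\ge2$, then $D(a')\le r_i+4r_i\le r_{i-3}\le r_{j+\Delta}$. □

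### 2.4 Convergence analysis

For $0<\epsilon\le R/64$, let $h(\epsilon)$ be the largest $h$ with $r_h\ge8\epsilon$. Then $h(\epsilon)\ge3$ and $r_{h(\epsilon)}<16\epsilon$. For every nonincreasing $\phi\ge0$, integration over the intervals $[r_i/8,r_i/4]$ gives

$$\sum_{i=0}^{h(\epsilon)}\phi(r_i/4)\le\frac1{\ln2}\int_\epsilon^R\phi(r)\frac{dr}{r}. \tag{13}$$

**Theorem 1.** *Let Assumptions 1–4 hold. Suppose that we know $B$, $\eta$ and a positive nondecreasing function $\varrho\le\rho$ on $(0,R]$. Use (8) with $M=\sqrt\eta B$.*

*a) For every $\epsilon\in(0,R/64]$, a sequence of walks with at most*

$$C\eta\int_\epsilon^R\Big(1+\frac{B^2}{\varrho(r)^2}\Big)\frac{dr}{r}$$

*iterations returns $\hat x$ with $\mathbb{P}(D(\hat x)\le128\epsilon)\ge3/4$.*

*b) If $\varrho\equiv\rho_0$, then for every $k$, at most $k$ iterations produce $\hat x$ with*

$$\mathbb{E}[D(\hat x)]\le12R\exp\Big(-\frac{k}{C\eta(1+B^2/\rho_0^2)}\Big).$$

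*Proof.* By (11), we know nondecreasing integers $\hat N_i$ with $N_i\le\hat N_i\le C\eta(1+B^2/\varrho(r_i/4)^2)$.

For (a), put $h=h(\epsilon)$ and start from $(a,j)=(x^0,0)$. While $h-j\ge4$, let $\Delta$ be the largest power of two with $4\Delta\le h-j$. Replace $a$ by the output of $\mathrm{Walk}(a,j,\Delta,\hat N_{h-\Delta},5)$, and $j$ by $j+\Delta$. Return the final $a$.

All centers lie within $\sum_j4r_j=8R$ of $x^0$. Each value of $\Delta$ is used at most four times, and always $j+3\Delta\le h-\Delta$. By Lemma 4, the relation $D(a)\le r_j$ holds throughout, except with probability at most $4\sum_{\Delta\ge1}2^{-5\Delta}<1/4$. At the end $r_j\le r_{h-3}<128\epsilon$.

The number of iterations is at most $100\sum_\Delta\Delta\hat N_{h-\Delta}$, where the sum runs over the powers of two used. We have

$$\Delta\hat N_{h-\Delta}\le2\sum_{h-\Delta\le i<h-\Delta/2}\hat N_i,$$

and these ranges are disjoint. So there are at most $200\sum_{i\le h}\hat N_i$ iterations, and (13) gives the result.

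For (b), take all $\hat N_i$ equal to the same $N$, and let $\Delta=\lfloor k/(5N)\rfloor$. Return $x^0$ if $\Delta=0$, and the output of $\mathrm{Walk}(x^0,0,\Delta,N,1)$ otherwise. Since always $D(\hat x)\le5R$, Lemma 4 gives $\mathbb{E}[D(\hat x)]\le6R\,2^{-\Delta}\le12R\,2^{-k/(5N)}$. □

## 3 A method which adapts to the error bound

### 3.1 Statement of the algorithm

The input is a budget $K\ge1$ and a confidence parameter $\delta\in(0,1/2]$. Put

$$q(Q)=\lceil\log_2(36Q^2/\delta)\rceil.$$

The state of the method is a pair $(a,j)$. A *round* with parameters $(\Delta,Q)$ tries to increase $j$ by $\Delta$. Define

$$W=K/Q,\qquad q=q(Q),\qquad b=\lceil q/\Delta\rceil,\qquad N'=\lfloor W/(b\Delta)\rfloor,\qquad N''=\lfloor W/q\rfloor.$$

If $N'=0$, the round *fails* at no cost. Otherwise, we compute $a'=\mathrm{Walk}(a,j,\Delta,N',b)$ and perform the *check* $\mathrm{Step}(a',j+\Delta,N'',q)$. If the check is accepted, with output $z$, the round *succeeds* and the state becomes $(z,j+\Delta)$. If not, the round fails. A failed round leaves the state unchanged.

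**Algorithm 3.**

1) **Initialization:** Put $(a,j)=(x^0,0)$.

2) **Expansion:** For $Q=1,2,4,8,\dots$, perform one round with parameters $(2^Q,Q)$, until a round fails. Keep the value of $Q$ used in that round.

3) **Contraction:** Put $\Delta=2^{Q-1}$ and perform $8Q$ rounds with parameters $(\Delta,Q)$, halving $\Delta$ after each failure. Stop earlier if a round with $\Delta=1$ fails.

4) **Output:** Return $\hat x=a$.

### 3.2 Discussion of the assumptions

We keep Assumptions 1–4. The algorithm uses neither $\rho$ nor a target accuracy. Under (9) it does not use $B$ or $\eta$ either. The integers $N_i$ appear only in the analysis.

### 3.3 Preliminary results

**Lemma 5.** *Algorithm 3 uses at most $60K$ iterations. Once the state is $(a,j)$, all later centers and the output lie within distance $10r_j$ of $a$. In particular, all centers lie within $10R$ of $x^0$.*

*Proof.* The expansion terminates, since $N'=0$ when $2^Q>K$. A round uses at most $5\Delta bN'+qN''\le6K/Q$ iterations. Thus the expansion uses at most $12K$ iterations, and the contraction at most $48K$.

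The centers of a round started at $(a,j)$ lie within $4r_j$ of $a$. A successful round moves $a$ by at most $4r_j+2r_{j+\Delta}\le10(r_j-r_{j+\Delta})$. Summing these bounds gives the second claim. □

### 3.4 Convergence analysis

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\hat x$ be the output of Algorithm 3.*

*a) Use (8) or (9). Let $h\ge3$ be an integer and put $Q_h=2\log_2h$. If*

$$K\ge4\sum_{i=0}^hN_i\qquad\text{and}\qquad K\ge2Q_h\,q(Q_h)\,N_h, \tag{14}$$

*then $\mathbb{P}(D(\hat x)\le44r_h)\ge1-\delta$.*

*b) Use (8). Let $\epsilon\in(0,R/64]$ and $\ell=\ln\ln(R/\epsilon)$. If*

$$K\ge C\Big(\int_\epsilon^R\mathcal N(r)\frac{dr}{r}+\mathcal N(\epsilon)\,\ell\ln\frac\ell\delta\Big),$$

*then $\mathbb{P}(D(\hat x)\le704\epsilon)\ge1-\delta$.*

*Proof.* We first prove (a). Call a round *early* if it starts at a level $j\le h-3$. If an early round has $Q>1$, then the expansion round with parameter $Q/2$ succeeded, so $2^{Q/2}\le j\le h$. Thus $Q\le Q_h$ in every early round, and (14) gives

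$$W\ge2qN_h. \tag{15}$$

In particular, the check of an early round has window $N''\ge N_h$.

Call an early round *faulty* if its check is inaccurate, or if its walk satisfies the hypotheses of Lemma 4 but $D(a')>r_{j+\Delta}$. Since $b\Delta\ge q$, Lemmas 3 and 4 bound the conditional probability of this event by $2^{1-q}$. At most $9Q$ rounds use a given $Q$. Hence some round is faulty with probability at most

$$\sum_{Q\in\{1,2,4,\dots\}}9Q\cdot\frac{2\delta}{36Q^2}=\delta.$$

From now on we suppose that no round is faulty. The rest of the argument is deterministic.

By Lemma 3(ii), a successful early round produces $z$ with $D(z)\le(r_{j+\Delta}+r_h)/4$. Therefore, initially and after each early round,

$$D(a)\le r_{\min\{j,h\}}. \tag{16}$$

So every early round starts with $D(a)\le r_j$. If moreover $N'\ge N_{j+3\Delta}$, then $D(a')\le r_{j+\Delta}$, and the check is accepted by Lemma 3(i). Since $b\Delta\le\Delta+q$ and $N_{j+3\Delta}$ is an integer, we obtain

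$$\text{an early round from level }j\text{ with jump }\Delta\text{ can fail only if }\ N_{j+3\Delta}>\frac{W}{\Delta+q}. \tag{17}$$

We claim that the method reaches a level $j\ge h-2$. Suppose not, so that all rounds are early. For $\Delta=1$, (15) gives $W/(1+q)\ge N_h\ge N_{j+3}$. By (17), no round with $\Delta=1$ fails. Hence the contraction performs all of its $8Q$ rounds. We now count them in another way.

The jump takes at most $Q$ values during the contraction. Fix one of them, $\Delta$, and let $j_0$ be the level at which it is first used. The preceding round had the same $Q$, had jump $2\Delta$, and failed at level $j_0$. By (17),

$$N_i>\frac{W}{2\Delta+q}\quad\text{for all }i\ge j_0+6\Delta. \tag{18}$$

Among the rounds with jump $\Delta$, set aside the first six successes and the failure, if any. Over all values of $\Delta$, this sets aside at most $7Q$ rounds.

Each remaining round is a success leading from a level $j\ge j_0+6\Delta$ to the level $j+\Delta\le h-3$. If such a round exists, then (18) applies to $i=h$, and comparison with (15) shows that $q<2\Delta$. Using (18) again,

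$$\sum_{i=j}^{j+\Delta-1}N_i>\Delta\cdot\frac{W}{4\Delta}=\frac{K}{4Q}.$$

Different successful rounds cover disjoint ranges of levels, and $\sum_{i\le h}N_i\le K/4$ by (14). So fewer than $Q$ rounds remain. The contraction thus has fewer than $8Q$ rounds, a contradiction. This proves the claim.

After the last early round we have $j\ge h-2$, and (16) gives $D(a)\le r_{h-2}$. By Lemma 5, whatever happens afterwards, $D(\hat x)\le11r_{h-2}=44r_h$.

For (b), take $h=h(\epsilon)$. The first condition in (14) follows from (11) and (13). The second follows from $N_h\le C\mathcal N(\epsilon)$, $Q_h\le C\ell$ and $q(Q_h)\le C\ln(\ell/\delta)$. Finally, $44r_h<704\epsilon$. □

To dispense with the budget, run Algorithm 3 from $x^0$ with $K=2^s$ and $\delta=(s+1)^{-2}$, for $s=1,2,\dots$. For $k\ge240$, let $\hat x^k$ be the output of run $s$, where $s$ is the largest integer with $120\cdot2^s\le k$. By Lemma 5, this point is available after $k$ iterations in total.

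**Corollary 1.** *Under Assumptions 1–4, the following statements hold almost surely.*

*i) With (8) or (9), $D(\hat x^k)\to0$.*

*ii) With (8) or (9), if the problem is sharp with modulus $\rho_0$, then $\bar N=\sup_iN_i$ is finite and*

$$\limsup_{k\to\infty}\frac1k\ln D(\hat x^k)\le-\frac{\ln2}{960\,\bar N}<0.$$

*Under (8), $\bar N\le C(\eta+M^2/\rho_0^2)$.*

*iii) With (8), if $\rho(r)\ge\mu r^\theta$ on $(0,R]$ for some $\mu,\theta>0$, then*

$$D(\hat x^k)=O\Big(\big((\ln\ln k)^2/k\big)^{1/(2\theta)}\Big).$$

*Proof.* The failure probabilities of the runs are summable, so we may combine Theorem 2 with the Borel–Cantelli lemma. Note that $2^s>k/240$.

For (i), every fixed $h$ satisfies (14) for all large $s$.

For (ii), take $h=\lfloor2^s/(4\bar N)\rfloor-1$. The first condition in (14) holds. The second holds for large $s$, because $Q_h\,q(Q_h)=O(s\ln s)$. Hence, eventually, $\ln D(\hat x^k)\le\ln(44R)-h\ln2$.

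For (iii), apply Theorem 2(b) with $\epsilon$ equal to a sufficiently large constant times $((\ln s)^2/2^s)^{1/(2\theta)}$. The integral is then $O(\epsilon^{-2\theta})$, and $\ell\ln(\ell/\delta)=O((\ln s)^2)$. □

In [11, Theorem 5], following [17], an exact solution is obtained by minimizing $\langle T(x),\cdot\rangle$ over $X$ at a suitable iterate $x$. The next result does this from samples alone, at a cost logarithmic in $LR/\rho_0$.

**Corollary 2.** *Let Assumptions 1–4 and (2) hold, let $T$ be $L$-Lipschitz, and use (8). Put $\Lambda=\ln(64+LR/\rho_0)$. For $\delta\in(0,1/2)$, a total of*

$$C(\eta+M^2/\rho_0^2)\big(\Lambda+\ln\Lambda\,\ln(1/\delta)\big)$$

*samples suffices to compute a vector $g$ such that, with probability at least $1-2\delta$, every minimizer of $\langle g,\cdot\rangle$ over $X$ lies in $X^*$.*

*Proof.* Theorem 2(b) gives, within this budget, a point $\hat x\in\mathbb{B}$ with $L\,D(\hat x)\le\rho_0/3$ with probability at least $1-\delta$. Let $g$ be the median of $\lceil\ln(1/\delta)\rceil$ averages, each of $\lceil CM^2/\rho_0^2\rceil$ samples $F(v,\hat x)$. By Chebyshev's inequality and Lemma 1, $\|g-T(\hat x)\|\le\rho_0/3$ with probability at least $1-\delta$. On both events, $\|g-T(x^*)\|\le2\rho_0/3$ for $x^*=\Pi_{X^*}(\hat x)$.

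Take $y\in X$ and $\bar y=\Pi_{X^*}(y)$. We have $\langle T(x^*),x^*-\bar y\rangle\ge\langle T(\bar y),x^*-\bar y\rangle\ge0$. So (2) gives $\langle T(x^*),y-\bar y\rangle\ge\rho_0D(y)$, and hence $\langle g,y-\bar y\rangle\ge\rho_0D(y)/3$. A minimizer $y$ must therefore have $D(y)=0$. □

## 4 Lower bounds

In this section a *method* knows $X$ and may perform arbitrary computations. It chooses $k$ points adaptively, possibly at random, observes one independent sample at each, and returns $\hat x$. Unless stated otherwise, $v$ is a standard normal variable, and $\sigma>0$. We use standard properties of the Kullback–Leibler divergence $\mathrm{KL}$, Fano's inequality, and the bound

$$P(E)+P'(E^c)\ge\tfrac12\exp(-\mathrm{KL}(P\|P')), \tag{19}$$

valid for all probability measures $P,P'$ and events $E$ (see [23, Chapter 2]).

### 4.1 A lower bound for every profile

**Theorem 3.** *Let $\varrho:(0,R]\to(0,\sigma]$ be nondecreasing, and let $0<\epsilon\le R/27$. Consider all problems with $X=[0,R]$, $x^0=0$ and $F(v,x)=T(x)+\sigma v$, where $T$ is nondecreasing, $|T|\le\sigma$ and $\rho\ge\varrho$ on $(0,R]$. If a method achieves $\mathbb{P}(D(\hat x)\le\epsilon)\ge3/4$ on all of them, then*

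$$k\ge\frac{\sigma^2}{18}\int_{27\epsilon}^R\frac{dr}{r\varrho(r)^2}.$$

These problems satisfy Assumptions 1–4 with $B^2=2\sigma^2$ and $\eta=1$. Thus, for $\varrho\le B/2$, the bound matches Theorem 1(a) apart from the factor $\eta$ and a constant rescaling of $\epsilon$.

*Proof.* Let $h$ be the largest integer with $3^{-h}R\ge3\epsilon$, and put $\varrho_j=\varrho(3^{-j}R)$. Given $s\in\{0,1\}^h$, let $I_0=X$, and let $I_j$ be the closed left or right third of $I_{j-1}$ according to $s_j$.

Define $T_s=0$ on $I_h$, $|T_s|=\varrho_j$ on $I_j\setminus I_{j+1}$, and $|T_s|=\varrho_0$ outside $X$. The sign is negative to the left of $I_h$ and positive to its right. Then $T_s$ is nondecreasing, and its solution set is $I_h$.

To check the profile, let $x\in X$ lie to the right of $I_h$. The points just to the left of $x$ belong to some $I_j\setminus I_{j+1}$. Then $x\in I_j$, so $D(x)\le3^{-j}R$, and every $u\in A(x)$ satisfies $u\ge\varrho_j\ge\varrho(D(x))$. The other side is symmetric. Hence $\rho\ge\varrho$.

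Let $s$ be uniformly distributed. The intervals $I_h$ of different $s$ are at least $3\epsilon$ apart, so the method identifies $s$ with probability at least $3/4$. By fixing its internal randomness we may suppose that it is deterministic. Let $x_t$ and $Y_t$ be its $t$-th query and observation, put $H_t=(Y_1,\dots,Y_t)$, and let $\mathcal I$ denote mutual information. Fano's inequality for the bit $s_j$ gives

$$\mathcal I(s_j;H_k\,|\,s_{<j})\ge\ln2-\tfrac14\ln4-\tfrac34\ln\tfrac43>\tfrac18. \tag{20}$$

Now condition on $H_{t-1}$ and $s_{<j}$, which determine $x_t$ and $I_{j-1}$. If $x_t\notin I_{j-1}$, then $T_s(x_t)$ is determined, and $Y_t$ carries no information on $s_j$.

Otherwise, let $P_0,P_1$ be the conditional laws of $Y_t$ for the two values of $s_j$. They are mixtures of normal laws with variance $\sigma^2$ and means in $[-\varrho_{j-1},\varrho_{j-1}]$. By joint convexity, their divergence in either order is at most $2\varrho_{j-1}^2/\sigma^2$. Let $c\in\{0,1\}$ label the outer third of $I_{j-1}$ which contains $x_t$, or be arbitrary if neither does. The conditional information is at most the mean of $\mathrm{KL}(P_{s_j}\|P_c)$, and $s_j\ne c$ implies $x_t\notin I_j$. Averaging over the conditioning,

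$$\mathcal I(s_j;Y_t\,|\,H_{t-1},s_{<j})\le\frac{2\varrho_{j-1}^2}{\sigma^2}\,\mathbb{P}(x_t\in I_{j-1}\setminus I_j).$$

For fixed $t$, the events on the right are disjoint in $j$. We multiply by $\sigma^2/\varrho_{j-1}^2$, sum over $j$ and $t$, and use the chain rule and (20). This gives

$$2k\ge\frac{\sigma^2}8\sum_{j=0}^{h-1}\varrho_j^{-2}\ge\frac{\sigma^2}{8\ln3}\int_{3^{1-h}R}^R\frac{dr}{r\varrho(r)^2}.$$

The result follows from $3^{1-h}R<27\epsilon$ and $16\ln3<18$. □

### 4.2 A lower bound for an individual problem

The next result carries the two-point argument of [27] over to monotone operators.

**Theorem 4.** *Let $T$ be monotone, and let $X$ be nonempty and contained in the ball of radius $R$ around $x^0$. Suppose that $\rho(3\epsilon)<\infty$ and $\delta\in(0,1/4)$. There is $p$ with $0<\|p\|\le2\rho(3\epsilon)$ and the following property. With additive noise $\sigma vp/\|p\|$, a method which comes within $\epsilon$ of the solution set with probability at least $1-\delta$, on both $\mathrm{VI}(T,X)$ and $\mathrm{VI}(T-p,X)$, needs*

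$$k\ge\frac{\sigma^2}{2\rho(3\epsilon)^2}\ln\frac1{4\delta}.$$

*Proof.* Choose $x$ and $u\in A(x)$ with $D(x)\ge3\epsilon$ and $\|u\|<2\rho(3\epsilon)$. Put $\bar x=\Pi_{X^*}(x)$ and $e=(x-\bar x)/D(x)$. Let $p=u+te$, with $t>0$ so small that $\|p\|\le2\rho(3\epsilon)$.

The solution set $A^{-1}(p)$ of the second problem is nonempty, because $A$ is maximal monotone with bounded domain. For $y\in A^{-1}(p)$, monotonicity gives $\langle e,y-x\rangle\ge0$. Hence $D(y)\ge\langle e,y-\bar x\rangle\ge3\epsilon$.

So $p\neq0$, and the method distinguishes the two problems with error probability at most $\delta$ on each. The divergence between the laws of its observations is $k\|p\|^2/(2\sigma^2)$. Now apply (19). □

In particular, suppose that $\rho(r)$ is of exact order $r^\theta$ near zero, with $\theta>0$. For fixed $\delta$, order $\epsilon^{-2\theta}$ samples are then needed even by a method designed for just these two problems. Algorithm 3 with (8) solves the given problem with $O(\epsilon^{-2\theta}\ell\ln\ell)$ samples, without knowing $\theta$.

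### 4.3 The weakly sharp case

The last result uses constant operators, which are Lipschitz continuous and satisfy (2). Item (a) shows that the exponent in Theorem 1(b) has the optimal order when $\eta=1$ and $\rho_0\le\sigma$. Item (b) shows that (3) needs feedback to converge exponentially in mean.

**Proposition 1.**

*a) Let $X=[0,R]$ and $F=\pm\rho_0+\sigma v$. For every method, one of the two signs gives $\mathbb{E}[D(\hat x)]\ge\frac R8\exp(-2k\rho_0^2/\sigma^2)$.*

*b) Let $X=[0,1]$ and $x^0=1$. Let $F=1$ with probability $3/4$, and $F=-1$ otherwise. For every $k\ge1$ and all deterministic stepsizes $\alpha_0,\dots,\alpha_{k-1}\ge0$, method (3) with exact projections satisfies $\mathbb{E}[D(x^k)]\ge\frac13\,12^{-\lceil\sqrt k\rceil}$.*

*Proof.* In (a), the solutions are $0$ and $R$, and the divergence is $2k\rho_0^2/\sigma^2$. Apply (19) with $E=\{\hat x\ge R/2\}$.

In (b), $X^*=\{0\}$. Put $m=\lceil\sqrt k\rceil$, and split the iterations into $m$ consecutive blocks of length at most $m$. Let $S_i$ be the sum of the stepsizes in blocks $i,\dots,m$, with $S_{m+1}=0$. If $S_1<1/3$, then $x^k\ge2/3$.

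Otherwise, let $i$ be the largest index with $S_i\ge3^{-i}$. Then $S_{i+1}<3^{-i-1}$, so the stepsizes in block $i$ add up to at least $2\cdot3^{-i-1}$. With probability at least $4^{-m}$, all samples in this block equal $-1$. In that case the block ends at a point not smaller than $2\cdot3^{-i-1}$, and $x^k\ge2\cdot3^{-i-1}-S_{i+1}\ge3^{-m-1}$. □
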